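# Causal Discovery without Faithfulness: Exact Conditions and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Lin (2020) says that, for real-valued variables, some causal learning method has a maximal, dense, and open domain of convergence, and that every such method succeeds in all faithful Bayes nets. It assumes closure under Markov mixtures and consistent conditional independence tests, and it has neither a converse nor a rate. This paper drops closure under mixtures and gives necessary and sufficient conditions for such methods to exist with any chosen hypothesis winning its ties. The result covers every case in which Lin's statement is true and identifies the cases in which it is false. The error probability can be made to decay at any prescribed subexponential rate, which is best possible in general. The probability of asserting a false independence can be made to decay exponentially and locally uniformly. I also show that progressive convergence can always be upgraded to locally uniform convergence, and that Lin's assumptions guarantee neither. Both are achievable for linear acyclic models with any number of variables and arbitrary error densities.

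## 1 Introduction

Imagine that we record three real-valued quantities and must choose between two causal graphs:

$$G_1=\{X\leftarrow Z\to Y\},\qquad G_2=\{X\leftarrow Z\to Y,\ X\to Y\}.$$

Any distribution $P$ that fits $G_1$ also fits $G_2$. So a method that finds the truth in $(G_1,P)$ misses it in $(G_2,P)$. Common practice sides with the first of these by assuming faithfulness (Spirtes et al. 2000).

Lin (2019) and Lin and Zhang (2020) defend that practice without the assumption. For categorical variables, they show that the best achievable mode of convergence forces success in every faithful Bayes net. Lin and Zhang also sort all Bayes nets into those where success is forced, forbidden, or optional. Lin (2020, Theorem 1) carries the defense over to real-valued variables. He considers state spaces that are closed under graph replacements and Markov mixtures and that have consistent conditional independence tests. His conclusion is that a maximal, dense, open domain of convergence is achievable and must contain every faithful state.

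Later work has clarified the ingredients. Boeken, Forré, and Mooij (2026) prove that faithfulness is an open and dense property in several nonparametric classes. For some of those classes they deduce consistency on an open dense set. Sutherland (2026) proves that conditional independence has no consistent test over all densities, so Lin's testing assumption is a real restriction.

Three questions remain, and this paper answers them.

First, for which state spaces does the theory work? Closure under Markov mixtures excludes even the Gaussian family, and Lin's assumptions turn out not to be quite sufficient. Theorem 1 gives two conditions that are jointly necessary and sufficient for a strengthened form of his conclusion. For distributions with densities, they hold exactly when the threefold classification of states holds.

Second, how fast can the convergence be? Theorem 1 gives the optimal rate. It also gives an exponential, locally uniform bound on one of the two kinds of error, although no rate or uniformity is assumed of the tests.

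Third, can one do better than an open domain? Theorem 2 shows that one can for linear acyclic models of any size. Theorem 3 shows that progressive convergence can always be upgraded to locally uniform convergence. Theorem 4 exhibits a natural space that meets Lin's assumptions and allows neither.

Several tools are borrowed. The topology on distributions used in the proofs goes back to Le Cam and Schwartz (1960), and testing by countable unions of closed sets goes back to Dembo and Peres (1994). Applying a consistent test to many blocks of data is a known way to speed it up (Nobel 2006; Boeken, Skapinakis, Genin, and Mooij 2026; see also Ermakov 2017). Given consistent tests, that device would already yield the subexponential rate in clause 2(i) of Theorem 1. It does not yield clause 1 or clause 2(ii). Other debts are noted where they arise.

## 2 Preliminaries

Fix real-valued variables $\mathcal O=\{X_1,\dots,X_K\}$ with $K\ge2$. Graphs are directed and acyclic, and distributions are Borel probability measures on $\mathbb R^K$. Write $\mathcal I(G)$ for the conditional independence statements entailed by $G$, and $\mathcal I(P)$ for those true of $P$. If $\mathcal I(G)\subseteq\mathcal I(P)$, then $G$ is **Markov** to $P$ and $(G,P)$ is a **Bayes net**. The net is **faithful** if equality holds. Graphs with the same $\mathcal I(G)$ are **Markov equivalent**.

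A **causal learning problem** $(\mathcal O,\mathcal S,\mathcal H)$ has a nonempty set $\mathcal S$ of Bayes nets, called **states**, and a set $\mathcal H$ of hypotheses that partitions the graphs. Write $H_G$ for the hypothesis true of $G$. Let $\mathcal P$ be the set of distributions occurring in $\mathcal S$. The **model** of $H$ is

$$\mathcal P_H=\{P:(G,P)\in\mathcal S\text{ for some }G\text{ with }H_G=H\}.$$

In every problem considered here, $(G,P)\in\mathcal S$ if and only if $P\in\mathcal P_{H_G}$. A **learning method** maps finite data sequences to $\mathcal H$. Data are IID, and methods and tests are Borel measurable.

The following notions are from Lin (2020).

- $\mathcal S$ is **closed under graph replacements** if it contains every Bayes net whose distribution is in $\mathcal P$.
- Let $G$ be Markov to $P$ and $Q$, and fix versions of their conditional distributions. The **Markov mixture** $P_\lambda$, for $\lambda\in[0,1]$, is the distribution with kernels $(1-\lambda)P(X_i\mid\mathsf{PA}(X_i))+\lambda Q(X_i\mid\mathsf{PA}(X_i))$, where $\mathsf{PA}$ denotes parents in $G$.
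- $\mathcal S$ is **inclusive** if it is closed under graph replacements and Markov mixtures.
- $\mathcal S$ is **regular** if each conditional independence statement has a test whose error probability tends to zero at every $P\in\mathcal P$.

## 3 Modes of Convergence

The **domain of convergence** of a method $M$ is

$$\mathsf{DC}(M)=\{(G,P)\in\mathcal S:P^n(M=H_G)\to1\}.$$

Give graphs the discrete topology and distributions the total variation metric $\Delta$. Call $M$ **optimal** if $\mathsf{DC}(M)$ is open, dense, and **maximal**, meaning that no method has a strictly larger domain. The complement of such a domain is nowhere dense.

Lin considers two further forms of stability. $M$ is **locally uniform** if each state in $\mathsf{DC}(M)$ has a neighborhood on which the error probability tends to zero uniformly. $M$ is **$\alpha$-progressive** (Genin 2018) if, for all $(G,P)\in\mathsf{DC}(M)$ and $m>n\geq 1$,

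$$P^m(M=H_G)\ge P^n(M=H_G)-\alpha .$$

A **subexponential rate** is a positive sequence $r=(r_n)$ with $r_n\to\infty$ and $r_n/n\to0$. Call $M$ **$(\beta,r)$-stable** if it is optimal and $\beta$-progressive, and each state in $\mathsf{DC}(M)$ has a neighborhood and an $N$ such that the error probability is at most $e^{-r_n}$ throughout that neighborhood for all $n\ge N$. Such a method is locally uniform.

A state $(G,P)$ is **minimal** if no model containing $P$ is a proper subset of $\mathcal P_{H_G}$. It is **uniquely minimal** if $\mathcal P_{H_G}$ is included in every model containing $P$. These definitions adapt Lin and Zhang's to restricted state spaces.

## 4 Application I: Doing without Markov Mixtures

Two conditions take the place of Lin's.

Call $\mathcal S$ **stratified** if, for any distinct hypotheses $H$ and $H'$, either $\mathcal P_H\subsetneq\mathcal P_{H'}$ or $\mathcal P_H\cap\mathcal P_{H'}$ is nowhere dense in $\mathcal P_H$.

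Call $\mathcal S$ **weakly regular** if each conditional independence statement has a threshold $\alpha$ and a possibly randomized test whose rejection probability, at each $P\in\mathcal P$, is

- at most $\alpha$ for all but finitely many $n$, if the statement is true of $P$;
- greater than $\alpha$ for infinitely many $n$, if it is false of $P$.

No margin around $\alpha$ is required, and the rejection probability need not converge.

**Theorem 1.** *Let $(\mathcal O,\mathcal S,\mathcal H)$ be a causal learning problem in which*

- *$\mathcal O$ is a finite set of real-valued variables;*
- *$\mathcal S$ is closed under graph replacements;*
- *$\mathcal H$ consists of the Markov equivalence classes.*

*Then the following hold.*

1. (CHARACTERIZATION RESULT) *These are equivalent:*

   *(a) $\mathcal S$ is stratified and weakly regular.*

   *(b) $\mathcal S$ is stratified and regular.*

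   *(c) For each $H^*\in\mathcal H$, some optimal method converges to the truth in all minimal states in which $H^*$ is true.*

   *If all members of $\mathcal P$ have Lebesgue densities, they are also equivalent to:*

   *(d) Each minimal state is in the domain of some optimal method.*

2. (POSSIBILITY RESULT) *Assume (a), and let $r$ be any subexponential rate. The methods in (c) can be chosen so that each $P\in\mathcal P$ has constants $N,c,\epsilon>0$ for which the following hold whenever $n\ge N$.*

   *(i) Let $(G,P)\in\mathsf{DC}(M)$. With $P^n$-probability at least $1-e^{-r_n}$, $M$ outputs $H_G$ on the sample and on every sequence obtained from it by altering at most $r_n$ observations.*

   *(ii) Let $Q$ be any distribution, in $\mathcal P$ or not, with $\Delta(P,Q)\le\epsilon$. With $Q^n$-probability at least $1-e^{-cn}$, $M$ outputs a class Markov to $P$ on the sample and on every sequence obtained from it by altering at most $\epsilon n$ observations.*

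3. (NECESSITY RESULT) *Assume (a). A state is in the domain of every optimal method if and only if it is uniquely minimal. It is in the domain of none if and only if it is not minimal. Every faithful state is uniquely minimal.*

4. (SHARPNESS RESULT) *Let $(G,P)\in\mathcal S$, and suppose that the Kullback–Leibler divergence $\mathrm{KL}(Q\|P)$ has infimum zero over $Q\in\mathcal P\setminus\mathcal P_{H_G}$. Then every method with a maximal domain has error probability $e^{-o(n)}$ in $(G,P)$.*

Choosing $r_n\ge2\log n$ gives almost sure convergence. The next result relates the theorem to Lin's.

**Corollary 1.** *In the setting of Theorem 1:*

1. *Suppose that $\mathcal S$ is inclusive and regular. An optimal method exists if and only if no two hypotheses have the same nonempty model. In that case condition (a) holds.*
2. *If the faithful states are dense in $\mathcal S$, then $\mathcal S$ is stratified.*

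So Theorem 1 strengthens Lin's theorem in every case in which the latter is true. It also covers spaces that are not inclusive, such as the nonsingular Gaussian nets and the Lipschitz balls of Theorem 4.

The proviso in clause 1 cannot be omitted. Let $P_0$ be the standard Gaussian distribution on $\mathbb R^2$, and let $\mathcal S$ consist of the three nets $(G,P_0)$. This space is inclusive and regular. Each state is isolated, so a dense domain would contain all three, which is impossible. The gap in Lin (2020) is in Lemma 4, which applies graph replacement to distributions not known to occur in $\mathcal S$.

## 5 Application II: Linear Models with Any Number of Variables

Lin's Theorem 3 treats linear acyclic models on two variables and assumes tests of independence and Gaussianity. Here is a counterpart for any number of variables, with no assumptions about tests, moments, or faithfulness.

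Call $(G,P)$ a **continuous linear model** if, for some coefficients $b_{ji}$, the errors

$$\varepsilon_j=X_j-\sum_{X_i\in\mathsf{PA}(X_j)}b_{ji}X_i$$

are mutually independent under $P$ and have Lebesgue densities. The coefficients are then unique (Lemma 8). The model is **degenerate** if some edge has coefficient zero. An edge $X_i\to X_j$ is **reversible** if $\varepsilon_i$ and $\varepsilon_j$ are both Gaussian and there is no other directed path from $X_i$ to $X_j$.

**Theorem 2.** *Let $(\mathcal O,\mathcal S,\mathcal H)$ be a causal learning problem in which*

- *$\mathcal O$ is a finite set of real-valued variables;*
- *$\mathcal S$ consists of all continuous linear models on $\mathcal O$;*
- *$\mathcal H$ has one hypothesis for each graph.*

*Then the following hold.*

1. (POSSIBILITY RESULT) *For every graph $G$, every $\beta\in(0,1)$, and every subexponential rate $r$, some $(\beta,r)$-stable method converges to the truth in all non-degenerate states with graph $G$.*
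2. (NECESSITY RESULT) *A state is in the domain of every optimal method if and only if it is non-degenerate and has no reversible edge. It is in the domain of none if and only if it is degenerate.*

Thus success is forced in every non-degenerate state with non-Gaussian errors, even an unfaithful one. It is optional in a faithful Gaussian collider.

The closest earlier results concern narrower classes. Shimizu et al. (2006) prove identifiability with non-Gaussian errors, and Genin and Mayo-Wilson (2020) prove statistical decidability of orientation in that setting. Hoyer et al. (2008) characterize distribution equivalence with arbitrary error densities, assuming faithfulness.

## 6 More Modes of Convergence

### 6.1 Be Stable: From Progress to Local Uniformity

Lin's Lemma 2 says that a progressive method with a maximal, dense domain has an open domain. Much more follows.

**Theorem 3.** *In the setting of Theorem 1, let $\beta\in(0,1)$ and let $r$ be a subexponential rate.*

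1. *If a method with a maximal, dense domain is $\alpha$-progressive for some $\alpha<1$, then some $(\beta,r)$-stable method has the same domain.*
2. *Suppose that $\mathcal S$ is stratified. Suppose also that each conditional independence statement has a test and a threshold $\alpha$ such that, at each $P\in\mathcal P$, the rejection probability is at most $\alpha$ for all $n$ if and only if the statement is true. Then Theorem 1(c) holds with $(\beta,r)$-stable methods.*

### 6.2 The Limits of Stability

For $L\in(0,\infty]$, let $\mathcal S_L$ consist of all Bayes nets on $[0,1]^K$ that have a strictly positive density with Lipschitz constant less than $L$. The members of $\mathcal S_\infty$ are Lipschitz with no common bound.

**Theorem 4.** *Let $\mathcal H$ consist of the Markov equivalence classes.*

1. *Every $\mathcal S_L$ is stratified and regular, and $\mathcal S_\infty$ is inclusive. In each $\mathcal S_L$, the sharpness clause of Theorem 1 applies to the uniform distribution with the empty graph.*
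2. (POSSIBILITY RESULT) *If $L<\infty$, there is a $(\beta,r)$-stable method for every $\beta\in(0,1)$ and every subexponential rate $r$.*
3. (IMPOSSIBILITY RESULT) *If $L=\infty$ and $K\ge3$, no method with a maximal, dense domain is locally uniform, and none is $\alpha$-progressive for any $\alpha<1$.*

So the local uniformity in Theorem 1, clause 2(ii), cannot be extended to both kinds of error, even under Lin's assumptions.

### 6.3 Big Picture

In a stratified space, what is guaranteed depends on when the tests respect their threshold $\alpha$ under the null.

- If they respect it at every sample size, stable methods exist (Theorem 3).
- If they respect it eventually, optimal methods exist with the rates of Theorem 1, but stable methods may not (Theorem 4).
- If they respect it only in the limit, condition (c) can fail.

For the last point, take all Bayes nets on three real variables. The faithful ones are dense (Boeken, Forré, and Mooij 2026, Theorem 5), so the space is stratified. Sutherland (2026, Lemma 1.6 and Proposition 1.7) gives tests whose rejection probability tends to $\alpha$ under every null and to a larger limit under every alternative. But her Theorem 1.5 shows that no consistent test exists, so (c) fails by Theorem 1.

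## 7 Conclusion

For real-valued variables with densities, the classification of states into forced, forbidden, and optional ones holds exactly when the state space is stratified and weakly regular. These conditions also give the optimal rate of convergence, with or without densities.

Two limits should be noted. The converse in Theorem 1 starts from (c) or (d); I do not claim that a single optimal method forces regularity. Also, the constants in the rates depend on the distribution, and I make no claim about computational efficiency.

## Broader Impact

The results are theoretical. They may help users of causal discovery methods see which reliability guarantees their background assumptions can support.

## Proofs

A **feature** is a function $f(P)=\int\varphi\,dP^m$, where $m\ge1$ and $\varphi$ is Borel with values in $[0,1]$. A sequence of features $f_j$, with integrands $\varphi_j$ and sample sizes $m_j$, defines a **chart**

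$$\Phi(P)=\big(2^{-j}f_j(P)/m_j\big)_{j\ge1}\in\ell^1.$$

Since $\Delta(P^m,Q^m)\le m\Delta(P,Q)$, we have $\|\Phi(P)-\Phi(Q)\|\le\Delta(P,Q)$.

Call $A\subseteq\mathcal P$ **statistically closed** if $A=\mathcal P\cap\Phi^{-1}(C)$ for some chart $\Phi$ and closed $C\subseteq\ell^1$. On the range of a chart, norm convergence is coordinatewise convergence. So the definition says that, for some sequence of features, $A$ contains every member of $\mathcal P$ that is a featurewise limit of members of $A$. This property survives adding features. Hence one chart serves for countably many such sets, and they are closed under finite unions and countable intersections. They are also $\Delta$-closed in $\mathcal P$. A countable union of them is **statistically $F_\sigma$**. Distance to the empty set is infinite.

The only **cell** of level $0$ in $\mathbb R$ is $\mathbb R$. The cells of level $k\ge1$ are the half-open dyadic intervals of length $2^{-k}$ in $[-k,k)$, together with the two remaining rays. In several dimensions, take products of cells of the same level. These finite partitions are nested and generate the Borel sets. Put

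$$\|P-Q\|_k=\sum_{c\text{ of level }k}|P(c)-Q(c)|.$$

This is nondecreasing in $k$ and at most $2\Delta(P,Q)$. Let $k_n$ be the largest level with at most $\sqrt n$ cells in $\mathbb R^K$, so that $k_n\to\infty$. Write $\hat P_n$ for the empirical distribution.

**Lemma 1 (Estimation).** *Every chart $\Phi$ has Borel estimators $\hat\Phi_n$ such that*

$$\rho_n(x,P)=\|\hat\Phi_n(x)-\Phi(P)\|+\|\hat P_n-P\|_{k_n}$$

*has the following properties, for all distributions $P,Q$.*

1. *Altering one observation in $x$ changes $\rho_n$ by at most $4/n$.*
2. *$\rho_n(x,P)\le\rho_n(x,Q)+3\Delta(P,Q)$.*
3. *$P^n\big(\rho_n(x,P)>2n^{-1/4}+t\big)\le e^{-nt^2/8}$ for all $t>0$.*

*Proof.* If $m_j\le n$, estimate $f_j$ by averaging $\varphi_j$ over $\lfloor n/m_j\rfloor\ge n/(2m_j)$ disjoint blocks. Otherwise estimate it by $0$. Multiply by $2^{-j}/m_j$ to get the $j$th coordinate of $\hat\Phi_n$.

One alteration moves that coordinate by at most $2^{-j}\cdot2/n$, and moves $\hat P_n$ by at most $2/n$ in $\|\cdot\|_{k_n}$. This gives clause 1. Clause 2 is the triangle inequality.

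The variance bound for an average shows that the expected error of the $j$th coordinate is at most $2^{-j}n^{-1/2}$. The same bound is immediate when $m_j>n$. Also,

$$\mathbb E\|\hat P_n-P\|_{k_n}\le\sum_c\sqrt{P(c)/n}\le n^{-1/4}.$$

So $\mathbb E\rho_n\le2n^{-1/4}$. McDiarmid's (1989) inequality says that a function of $n$ independent arguments, each of which can change it by at most $d$, exceeds its mean by $t$ with probability at most $e^{-2t^2/(nd^2)}$. Take $d=4/n$. □

A **selection** is a map $g:\mathcal P\to\mathcal H$ with $P\in\mathcal P_{g(P)}$ for all $P$. Write $U_H=g^{-1}(H)$. The selection is **good** if each $U_H$ is open and dense in $\mathcal P_H$. A method **follows** $g$ if $P^n(M=g(P))\to1$ for all $P\in\mathcal P$. The next two lemmas adapt arguments of Lin and Zhang (2020) and Lin (2020).

**Lemma 2 (Selections).**

1. *$\mathsf{DC}(M)$ is maximal if and only if $M$ follows a selection. In that case each $U_H$ is statistically $F_\sigma$, and $\mathsf{DC}(M)$ is open (dense) if and only if each $U_H$ is open (dense) in $\mathcal P_H$.*
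2. *Let $g$ be good and $P\in\mathcal P_H$. If some neighborhood of $P$ in $\mathcal P_H$ is included in $\mathcal P_{g(P)}$, then $g(P)=H$.*
3. *An optimal method converges to the truth in every uniquely minimal state and in no non-minimal state.*
4. *A state that is not uniquely minimal shares its distribution with a minimal state in which a different hypothesis is true.*

*Proof.* Suppose that $M$ converges to the truth in no state with distribution $P_0\in\mathcal P$. Choose $H$ with $P_0\in\mathcal P_H$, and modify $M$ to output $H$ whenever $\|\hat P_n-P_0\|_{k_n}\le n^{-1/8}$. By Markov's inequality, this event has probability tending to $1$ under $P_0$. Its probability tends to $0$ under any other distribution, since that distribution differs from $P_0$ on some cell. So the modification strictly enlarges the domain. Hence a method with a maximal domain follows a selection.

Conversely, if $M$ follows $g$, then $\mathsf{DC}(M)=\{(G,P):g(P)=H_G\}$. Any method whose domain includes this set also follows $g$, and so has the same domain. Moreover,

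$$U_H=\bigcup_N\bigcap_{n\ge N}\{P\in\mathcal P:P^n(M=H)\ge1/2\},$$

which is statistically $F_\sigma$. The topological claim holds because $\mathcal S$ is the disjoint union of the open sets $\{G\}\times\mathcal P_{H_G}$.

For clause 2, openness makes $g$ constant near $P$ in $\mathcal P_{g(P)}$, and hence near $P$ in $\mathcal P_H$. Since $U_H$ is dense in $\mathcal P_H$, the constant is $H$.

In particular, $P\in\mathcal P_H\subseteq\mathcal P_{g(P)}$ implies $g(P)=H$. This gives both parts of clause 3.

For clause 4, let the state be $(G,P)$. Take a model that contains $P$ and does not include $\mathcal P_{H_G}$. Among its submodels containing $P$, choose a minimal one. □

**Lemma 3 (Ordering).** *Suppose that $\mathcal S$ is stratified and all models are $\Delta$-closed in $\mathcal P$. For each $H^*$, the hypotheses can be ordered so that*

$$g(P)=\text{the first }H\text{ with }P\in\mathcal P_H$$

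*is a good selection, and $g(P)=H^*$ for every minimal state $(G,P)$ with $H_G=H^*$.*

*Proof.* List first the hypotheses whose models are proper subsets of $\mathcal P_{H^*}$, then $H^*$, then the rest. Arrange each block so that proper submodels come earlier. The whole list then has that property.

The set $U_H$ is $\mathcal P_H$ minus finitely many earlier models. None of these properly includes $\mathcal P_H$, so each meets it in a closed, nowhere dense subset. Hence $g$ is good. The last claim holds because only proper submodels precede $H^*$. □

The functional $D$ below is the one used by Sutherland (2026, Proposition 1.7). What matters here is that its approximations share one Lipschitz constant.

**Lemma 4 (Measuring Dependence).** *For each graph $G$, there are nonnegative functions $D_k$ and $D$ on the set of all distributions such that*

$$|D_k(P)-D_k(Q)|\le4\|P-Q\|_k,\qquad D_k(P)\to D(P),$$

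*and $D(P)=0$ if and only if $G$ is Markov to $P$.*

*Proof.* Enumerate, with index $l\ge1$, the triples consisting of a statement $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$ in $\mathcal I(G)$, a cell $A$ for $\mathbf X$, and a cell $B$ for $\mathbf Y$. If $A$ and $B$ have levels at most $k$, put

$$d_{l,k}(P)=\sum_c\left|P(A,B,c)-\frac{P(A,c)P(B,c)}{P(c)}\right|,$$

where $c$ ranges over the level-$k$ cells for $\mathbf Z$ and $0/0=0$. Otherwise put $d_{l,k}=0$. Let $D_k=\sum_l2^{-l}d_{l,k}$.

On the convex cone $0\le u,v\le w$, the function $uv/w$ is continuous, and its partial derivatives for $w>0$ have absolute value at most $1$. So $|d_{l,k}(P)-d_{l,k}(Q)|$ is bounded by four sums, one for each probability in the display. Each sum is at most $\|P-Q\|_k$.

By martingale convergence, $d_{l,k}(P)\to\mathbb E_P|\mathrm{Cov}_P(1_A,1_B\mid\mathbf Z)|$. Since $d_{l,k}\le1$, $D_k(P)$ converges to the weighted sum $D(P)$ of these limits. The cells, with the empty set, form a generating $\pi$-system. So all the conditional covariances vanish exactly when all statements in $\mathcal I(G)$ hold. □

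Thus $D$ is $\Delta$-continuous, and in the setting of Theorem 1 every model is $\Delta$-closed in $\mathcal P$. That consequence is due to Lauritzen (2024).

**Lemma 5 (Testing a Model).** *In the setting of Theorem 1, suppose that every model is statistically $F_\sigma$. Choose one chart that serves for all the closed sets involved, and let $0<\delta_n\to0$. Then each $H$ has a test with these properties.*

1. *If $P\in\mathcal P_H$, then for all large $n$ it accepts every $x$ with $\rho_n(x,P)\le\delta_n$.*
2. *If $P\in\mathcal P\setminus\mathcal P_H$, there is $\eta>0$ such that for all large $n$ it rejects every $x$ with $\rho_n(x,P)\le\eta$.*

*Moreover, $\mathcal S$ is regular.*

*Proof.* Write $\mathcal P_H=\mathcal P\cap\Phi^{-1}(\bigcup_iC_i)$ with $C_1\subseteq C_2\subseteq\cdots$ closed. Take $D_k$ from Lemma 4 for a graph in $H$. Define

$$I_n=\min\{i\ge1:\operatorname{dist}(\hat\Phi_n,C_i)\le\delta_n\},$$

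$$J_n=\min\{j\ge1:D_k(\hat P_n)>1/j\text{ for all }k\text{ with }j\le k\le k_n\},$$

where $\min\emptyset=\infty$. Accept if and only if $I_n<J_n$.

Let $P\in\mathcal P_H$. Choose $i$ with $\Phi(P)\in C_i$, and then $k\ge i$ with $D_k(P)<1/(2i)$. Take $n$ so large that $k_n\ge k$ and $4\delta_n\le1/(2i)$. If $\rho_n(x,P)\le\delta_n$, then $I_n\le i$ and $D_k(\hat P_n)<1/i$. The latter inequality disqualifies every $j\le i$. So $J_n>i$, and the test accepts.

Let $P\in\mathcal P\setminus\mathcal P_H$. By closure under graph replacements, $D(P)>0$. Choose $j$ with $D_k(P)>2/j$ for all $k\ge j$, and put

$$\eta=\tfrac14\min\{1/j,\ \operatorname{dist}(\Phi(P),C_j)\}>0.$$

If $\rho_n(x,P)\le\eta$, then $J_n\le j$ and $\operatorname{dist}(\hat\Phi_n,C_j)\ge3\eta$. Once $\delta_n<3\eta$, we get $I_n>j$, and the test rejects.

With $\delta_n=n^{-1/8}$, Lemma 1 makes these tests consistent. By the chain rule, each conditional independence statement is equivalent to a finite conjunction of statements $X_i\perp\!\!\!\perp X_j\mid\mathbf Z$. Each of those is the Markov condition of a graph: take the complete graph in the order $\mathbf Z,X_i,X_j$, remaining variables, and delete $X_i\to X_j$. So $\mathcal S$ is regular. □

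*Proof of Theorem 1.* The implications (b) ⇒ (a), with $\alpha=1/2$, and (c) ⇒ (d) are immediate.

**(a) implies (c) and clause 2.** Let $f_n$ be the rejection probability of the given test of a statement $\sigma$. It is a feature, and

$$\{P\in\mathcal P:\sigma\in\mathcal I(P)\}=\bigcup_N\bigcap_{n\ge N}\{P\in\mathcal P:f_n(P)\le\alpha\}.$$

Each model is a finite intersection of such sets, so it is statistically $F_\sigma$. Apply Lemma 5 with

$$\delta_n=2n^{-1/4}+\sqrt{8r_n/n}+4r_n/n.$$

Take the order and the good selection $g$ of Lemma 3. Let $M$ output the first hypothesis whose test accepts, or the class of complete graphs if none does.

Fix $P\in\mathcal P$. Let $\eta>0$ serve in Lemma 5 for all $H$ with $P\notin\mathcal P_H$. By Lemma 1, with probability at least $1-e^{-r_n}$, every $x'$ obtained from the sample by at most $r_n$ alterations has $\rho_n(x',P)\le\delta_n$. For large $n$ we have $\delta_n\le\eta$, so all tests are correct on every such $x'$, and $M(x')=g(P)$. Thus $M$ follows $g$, and it is optimal by Lemma 2. This proves (c) and (i).

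For (ii), put $\epsilon=\eta/9$ and $c=\epsilon^2/8$. Take $n$ large, so that in particular $2n^{-1/4}\le\epsilon$. With $Q^n$-probability at least $1-e^{-cn}$, we have $\rho_n(x,Q)\le2\epsilon$. Every $x'$ obtained by at most $\epsilon n$ alterations then satisfies

$$\rho_n(x',P)\le2\epsilon+4\epsilon+3\epsilon=\eta.$$

So every class not Markov to $P$ is rejected. The default class is Markov to $P$. The required size of $n$ does not depend on $Q$.

**(c) implies (b), and so does (d) when there are densities.** In either case, there is a countable family of optimal methods whose domains cover the minimal states. Under (c), a finite family does. Under (d), $\mathcal S$ is a separable metric space because $L^1(\mathbb R^K)$ is separable. The domains are open, so countably many suffice.

Each $P\in\mathcal P_H$ lies in a submodel of $\mathcal P_H$ that is minimal among the models containing $P$. Hence $\mathcal P_H$ is the union of the sets $U_{H'}$, taken over the methods in the family and over all $H'$ with $\mathcal P_{H'}\subseteq\mathcal P_H$. By Lemma 2, it is statistically $F_\sigma$. By Lemma 5, $\mathcal S$ is regular.

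Suppose that stratification fails for $H\ne H'$. The set $\mathcal P_H\cap\mathcal P_{H'}$ is closed in $\mathcal P_H$ and is not nowhere dense, so it includes a nonempty open subset $V$ of $\mathcal P_H$. Choose $P\in V$ belonging to as few models as possible. Since the models are closed, points of $V$ near $P$ belong to no model that omits $P$. By the choice of $P$, they belong to exactly the same models as $P$.

If $\mathcal P_{H'}$ is minimal among the models containing $P$, let $H''=H'$. Otherwise choose a minimal one with $\mathcal P_{H''}\subsetneq\mathcal P_{H'}$. In both cases $H''\ne H$, since $\mathcal P_H$ is not a proper subset of $\mathcal P_{H'}$. Some optimal method has $g(P)=H''$. But a neighborhood of $P$ in $\mathcal P_H$ lies in $\mathcal P_{H''}$, which contradicts Lemma 2.2.

**Clause 3.** The two equivalences follow from (c) and clauses 3 and 4 of Lemma 2. Let $(G,P)$ be faithful and $P\in\mathcal P_{H_{G'}}$. Then $\mathcal I(G')\subseteq\mathcal I(P)=\mathcal I(G)$. By closure under graph replacements, $\mathcal P_{H_G}\subseteq\mathcal P_{H_{G'}}$. So $(G,P)$ is uniquely minimal.

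**Clause 4.** Let $E_n=\{M\ne H_G\}$. If $Q\in\mathcal P\setminus\mathcal P_{H_G}$, Lemma 2 gives $Q^n(E_n)\to1$. The data processing inequality gives

$$n\,\mathrm{KL}(Q\|P)\ge Q^n(E_n)\log\frac1{P^n(E_n)}-\log2.$$

So $\limsup_n\frac1n\log(1/P^n(E_n))\le\mathrm{KL}(Q\|P)$. Take the infimum over $Q$. □

The next lemma is the polynomial argument of Lin (2020, Lemma 3). A version for general measures appears in Boeken, Forré, and Mooij (2026).

**Lemma 6 (Mixtures).** *Let $G$ be Markov to $P$ and $Q$, and let $Q$ violate $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$. Then $\Delta(P_\lambda,P)\le K\lambda$, and $P_\lambda$ violates that statement for all but at most $2K$ values of $\lambda$.*

*Proof.* The distance bound follows from $P_\lambda\ge(1-\lambda)^KP$.

Write $P_\lambda=\sum_{t=0}^K\lambda^t\mu_t$ with finite signed measures $\mu_t$. Let $\nu$ be the $\mathbf Z$-marginal of $\sum_t|\mu_t|$. For each event $E$, the measure $P_\lambda(E,\mathbf Z\in\cdot)$ has a $\nu$-density $p^E_\lambda$ that is polynomial in $\lambda$, of degree at most $K$. Write $p_\lambda$ when $E$ is the whole space.

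Choose an $\mathbf X$-event $A$ and a $\mathbf Y$-event $B$ that are conditionally dependent under $Q=P_1$. They are conditionally independent under $P_\lambda$ exactly when $p_\lambda^{A\cap B}p_\lambda-p^A_\lambda p^B_\lambda=0$ holds $\nu$-almost everywhere. If this held for $2K+1$ values of $\lambda$, the polynomial would vanish identically at $\nu$-almost every point. It would then vanish at $\lambda=1$, a contradiction. □

*Proof of Corollary 1.* If two hypotheses have the same nonempty model, a good selection would give two disjoint, open, dense subsets of it. So no optimal method exists.

Otherwise, let $H\ne H'$, where $\mathcal P_H$ is nonempty and is not a proper subset of $\mathcal P_{H'}$. There is then some $Q\in\mathcal P_H\setminus\mathcal P_{H'}$, and it violates a statement entailed by $H'$. By Lemma 6, mixing with $Q$ approximates every member of $\mathcal P_H$ from within $\mathcal P_H\setminus\mathcal P_{H'}$. So the closed set $\mathcal P_H\cap\mathcal P_{H'}$ is nowhere dense in $\mathcal P_H$. Thus (a) holds, and Theorem 1 supplies an optimal method.

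For clause 2, let $G$ and $G'$ be inequivalent graphs with nonempty models. If $\mathcal I(G')\not\subseteq\mathcal I(G)$, the distributions in $\mathcal P$ faithful to $G$ form a dense subset of $\mathcal P_{H_G}$ that misses the closed set $\mathcal P_{H_{G'}}$. If $\mathcal I(G')\subsetneq\mathcal I(G)$, then $\mathcal P_{H_G}\subseteq\mathcal P_{H_{G'}}$, and a distribution faithful to $G'$ shows that the inclusion is proper. □

The link between progressive methods and differences of closed sets comes from Genin (2018). The following construction secures local uniformity as well.

**Lemma 7 (Stable Learning).** *Let $\beta\in(0,1)$, and let $r$ be a subexponential rate.*

1. *Let $g$ be a good selection. Suppose that every $U_H$ is a difference of two statistically closed sets, and that some $U_{H_0}$, possibly empty, is statistically closed. Then some $(\beta,r)$-stable method follows $g$.*
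2. *If $\mathcal S$ is stratified and every model is statistically closed, clause 1 applies to each selection of Lemma 3.*

*Proof.* Clause 2 is immediate: $U_H$ is $\mathcal P_H$ minus the earlier models, and we can take $H_0$ to be the first hypothesis.

For clause 1, choose a chart and closed sets with $U_H=\mathcal P\cap\Phi^{-1}(C_H\setminus B_H)$ and $B_{H_0}=\emptyset$. Put $b_H(y)=\min\{1,\operatorname{dist}(y,B_H)\}$. Let $B^*_{H_0}=\emptyset$. For $H\ne H_0$, define the closed set

$$B^*_H=B_H\cup\bigcup_{H'\ne H}\{y\in C_{H'}:b_{H'}(y)\ge b_H(y)\}.$$

Let $P\in U_H$ and $H'\ne H$. If $\Phi(P)\in C_{H'}$, then $\Phi(P)\in B_{H'}$. In that case $H'\ne H_0$ and $b_{H'}(\Phi(P))=0<b_H(\Phi(P))$. Two facts follow, the second by continuity.

- **(A)** $\Phi(P)\in C_H\setminus B^*_H$.
- **(B)** For each $H'\ne H$, either $\Phi(P)\notin C_{H'}$, or $\Phi(Q)\in B^*_{H'}$ for all $Q\in U_H$ sufficiently near $P$.

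Define the nonincreasing sequence

$$\delta_n=2n^{-1/4}+\sup_{m\ge n}\sqrt{8\big(r_m+\log(2m^2/\beta)\big)/m},$$

which tends to zero. By Lemma 1, for every distribution $Q$,

$$Q^n\big(\|\hat\Phi_n-\Phi(Q)\|>\delta_n\big)\le\frac{\beta}{2n^2}e^{-r_n}.\tag{1}$$

Call $H$ *tenable* at time $n$ if $\operatorname{dist}(\hat\Phi_n,C_H)\le\delta_n$ and $\operatorname{dist}(\hat\Phi_n,B^*_H)>\delta_n$. Call it *compelling* if, in addition, the latter distance exceeds $3\delta_n$. The method starts with $H_0$. At each time it keeps its previous answer if that answer is tenable or nothing is compelling. Otherwise it switches to the first compelling hypothesis in some fixed order.

*Local uniformity.* Fix $P\in U_H$. Choose $d>0$ smaller than $\operatorname{dist}(\Phi(P),B^*_H)$ and smaller than each positive $\operatorname{dist}(\Phi(P),C_{H'})$. Take a ball around $P$ in $\mathcal P_H$, of radius at most $d/2$, that lies in $U_H$ and is small enough for (B).

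Let $Q$ be in this ball, let $\delta_n<d/8$, and suppose that $\|\hat\Phi_n-\Phi(Q)\|\le\delta_n$. Then $H$ is compelling, because $\Phi(Q)\in C_H$ and $\operatorname{dist}(\hat\Phi_n,B^*_H)>d/2-\delta_n>3\delta_n$. By (B), each other $H'$ has either $\operatorname{dist}(\hat\Phi_n,C_{H'})>3\delta_n$ or $\operatorname{dist}(\hat\Phi_n,B^*_{H'})\le\delta_n$, so it is not tenable. The output is therefore $H$, whatever the previous answer was. By (1), the error probability is at most $e^{-r_n}$ throughout the ball. In particular, the method follows $g$ and is optimal.

*Progressiveness.* Fix $P\in U_H$. By (1), the event $E$ that $\|\hat\Phi_n-\Phi(P)\|\le\delta_n$ for all $n$ has probability at least $1-\beta$. On $E$, the answer $H$ is never dropped. Indeed, if $H=H_0$, it is always tenable. Otherwise it was adopted at a time $n$ when it was compelling, so $\operatorname{dist}(\Phi(P),B^*_H)>2\delta_n$. Since $\delta$ is nonincreasing, $H$ is tenable at all later times. Hence $P^m(M=H)\ge P^n(M=H)-\beta$ for all $m>n$. □

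We turn to the setting of Theorem 2, writing $\mathcal P_G$ for the model of $G$. Every $P\in\mathcal P$ has a density, so every nonzero linear form in the variables has one. Call an ordering $\pi$ of the variables **valid** for $P$ if each variable is a linear combination of its predecessors plus an error independent of them. Equivalently, those errors are mutually independent.

**Lemma 8 (Linear Models Are Closed).** *The coefficients of a valid ordering $\pi$ are unique. Let $G_\pi$ be the graph of the nonzero ones. For $P\in\mathcal P$ and any topological ordering $\pi$ of $G$, we have $P\in\mathcal P_G$ if and only if $\pi$ is valid and $G_\pi\subseteq G$. Each $\mathcal P_G$ is statistically closed.*

*Proof.* Let $W$ be the vector of predecessors of $X_j$. Suppose that $X_j-b\cdot W$ and $X_j-b'\cdot W$ are both independent of $W$. Conditioning on $W=w$ shows that the law of the second is the law of the first shifted by $(b-b')\cdot w$, for almost every $w$. Distinct shifts of a probability measure are distinct. So $(b-b')\cdot W$ is almost surely constant, and $b=b'$. The description of $\mathcal P_G$ now follows from the definitions.

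Suppose that $P_m\in\mathcal P_G$, $P\in\mathcal P$, and $P_m(c)\to P(c)$ for every cell $c$. Each open set is a countable disjoint union of cells. So Fatou's lemma and the portmanteau theorem give $P_m\to P$ weakly.

Fix a topological ordering of $G$ and a variable $X_j$ with predecessors $W$. There are unit vectors $(t_m,u_m)$, with $u_m$ supported on the parents of $X_j$, such that $t_mX_j+u_m\cdot W$ is independent of $W$ under $P_m$. Pass to a subsequence with $(t_m,u_m)\to(t,u)$. Independence is preserved by joint convergence in law, so $tX_j+u\cdot W$ is independent of $W$ under $P$. If $t=0$, the nonzero form $u\cdot W$ would be independent of itself and hence constant, which is impossible. Dividing by $t$ gives the equation for $X_j$. So $P\in\mathcal P_G$. □

**Lemma 9 (Reversible Edges).** *Let $(G,P)$ be non-degenerate. Then $G\subseteq G'$ for every $G'$ with $P\in\mathcal P_{G'}$ if and only if $(G,P)$ has no reversible edge.*

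*Proof.* The errors $\varepsilon_1,\dots,\varepsilon_K$ of $(G,P)$ are a basis of the linear forms in the variables. Define an inner product by making them orthogonal, with squared length $\mathrm{Var}(\varepsilon_i)$ if $\varepsilon_i$ is Gaussian and $1$ otherwise.

The Darmois–Skitovich theorem (Kagan et al. 1973, Theorem 3.1.1) says that, if $\sum a_i\varepsilon_i$ and $\sum a'_i\varepsilon_i$ are independent, then $\varepsilon_i$ is Gaussian whenever $a_ia'_i\ne0$. Such forms are also orthogonal. To see this, equate their joint characteristic function at $(s,t)$ with the product of the marginal ones. Near the origin, the factors with $a_ia'_i=0$ are nonzero and cancel. What remains is $\exp(-st\sum a_ia'_i\mathrm{Var}(\varepsilon_i))=1$, where the sum is over Gaussian errors.

Call a set of variables *split* if every non-Gaussian $\varepsilon_i$ either lies in its span or is orthogonal to its span. A union of split sets is split.

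*An ordering is valid if and only if all its initial segments are split.* If it is valid, its errors form an orthogonal basis. A non-Gaussian $\varepsilon_i$ occurs in at most one of them. It is therefore orthogonal to all the others, and so is a multiple of that one. Each initial segment has the same span as a subset of this basis, so it is split.

Conversely, suppose that all initial segments are split, and apply Gram–Schmidt to the ordered variables. For a non-Gaussian $\varepsilon_i$, take the first initial segment whose span contains it. It is orthogonal to the preceding segment, so it is a multiple of the new residual. The residuals not arising in this way are orthogonal to all non-Gaussian errors. They are therefore uncorrelated combinations of the Gaussian errors. So all residuals are mutually independent, and the ordering is valid.

*Any two valid orderings are connected by adjacent swaps through valid orderings.* Suppose that $\pi$ and $\pi'$ agree in their first $t$ places. Move the $(t+1)$st variable of $\pi'$ leftward in $\pi$, one step at a time, until it reaches place $t+1$. Each new initial segment is the union of an initial segment of $\pi$ and one of $\pi'$, so it is split. Now repeat with $t+1$.

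Next, take a topological ordering of $G$ in which $X_i$ immediately precedes $X_j$, and swap them. If $G$ has no edge between them, the result is another topological ordering. Otherwise $b_{ji}\ne0$. The one new initial segment is then spanned by the errors of the earlier variables and by $b_{ji}\varepsilon_i+\varepsilon_j$. The errors that are neither in this span nor orthogonal to it are exactly $\varepsilon_i$ and $\varepsilon_j$. So the new ordering is valid exactly when both are Gaussian.

An edge between consecutive variables has no alternative directed path. So if there is no reversible edge, every valid ordering $\pi$ is topological for $G$, and hence $G_\pi=G$. Lemma 8 then gives $G\subseteq G'$ whenever $P\in\mathcal P_{G'}$.

If $X_i\to X_j$ is reversible, no proper ancestor of $X_j$ other than $X_i$ descends from $X_i$. So some topological ordering lists those ancestors, then $X_i$, then $X_j$. Swapping $X_i$ and $X_j$ gives a valid $\pi$. Then $P\in\mathcal P_{G_\pi}$, and $G_\pi$ lacks the edge $X_i\to X_j$. □

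*Proof of Theorem 2.* The non-degenerate models without Gaussian errors are dense in $\mathcal P_G$. Indeed, first approximate each error density in $L^1$ by a continuous density of compact support. Then move the zero coefficients slightly away from zero. The joint density is pointwise continuous in the coefficients, so Scheffé's lemma gives continuity in $\Delta$.

If $G\not\subseteq G'$, Lemma 9 shows that this dense set misses $\mathcal P_{G'}$. By Lemma 8, $\mathcal P_G\cap\mathcal P_{G'}$ is then nowhere dense in $\mathcal P_G$. If $G\subseteq G'$, then $\mathcal P_G\subseteq\mathcal P_{G'}$. So inclusion of models coincides with inclusion of graphs, and $\mathcal S$ is stratified.

By uniqueness of coefficients, the minimal states are exactly the non-degenerate ones. By Lemma 9, the uniquely minimal states are exactly the non-degenerate ones without a reversible edge. Lemmas 3, 7, and 8 give clause 1. Clause 2 follows from clause 1 and clauses 3 and 4 of Lemma 2. □

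*Proof of Theorem 3.* For clause 1, let the given method $M$ follow $g$, and put $f_{n,H}(P)=P^n(M=H)$. The following sets are statistically closed:

$$C_H=\{P\in\mathcal P:f_{m,H}(P)\ge f_{n,H}(P)-\alpha\text{ for all }m>n\},$$

$$B_H=\{P\in\mathcal P:f_{n,H}(P)\le\alpha\text{ for all }n\}.$$

Progressiveness and $\alpha<1$ give $U_H\subseteq C_H\setminus B_H$. If $P\in C_H\setminus U_H$, then $f_{m,H}(P)\to0$, so $P\in B_H$. Hence $U_H=C_H\setminus B_H$.

Since $U_H$ is dense in $\mathcal P_H$ and $C_H$ is $\Delta$-closed, we have $\mathcal P_H\subseteq C_H$. So $U_H=\mathcal P_H\setminus B_H$ is open in $\mathcal P_H$, and $g$ is good.

Let $H_0$ be the class of the empty graph. Its model is included in every model, so $U_{H_0}=\mathcal P_{H_0}$ by Lemma 2.2. This is the set of product distributions in $\mathcal P$. It is defined by the factorization of cell probabilities, so it is statistically closed. Apply Lemma 7.1.

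For clause 2, let $f_n$ be the rejection probability of the test of a statement. The statement is true exactly on $\bigcap_n\{P\in\mathcal P:f_n(P)\le\alpha\}$. So every model is statistically closed, and Lemma 7.2 applies. □

*Proof of Theorem 4.* Put $\psi(x)=x-1/2$, and let $\epsilon>0$ be small.

*Distinct classes have distinct models.* Inequivalent graphs differ in an adjacency or in an unshielded collider (Verma and Pearl 1990). If $X_i$ and $X_j$ are adjacent in $G$ but not in $G'$, use the density $1+\epsilon\psi(x_i)\psi(x_j)$. It factorizes according to $G$ and violates every statement $X_i\perp\!\!\!\perp X_j\mid\mathbf Z$, one of which $G'$ entails.

If the adjacencies agree and the unshielded collider $X_i\to X_k\leftarrow X_j$ occurs only in $G$, use $1+\epsilon\psi(x_i)\psi(x_j)\psi(x_k)$. It factorizes according to $G$ and violates every such statement with $X_k\in\mathbf Z$, one of which $G'$ entails.

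*Stratification.* A positive Lipschitz density on the cube has positive Lipschitz conditional densities. So the density of a Markov mixture $P_\lambda$ is positive, and it is a polynomial in $\lambda$ with Lipschitz coefficients. Its constant term is the density of $P$. Hence $\mathcal S_\infty$ is inclusive, and for finite $L$ the mixtures stay in $\mathcal S_L$ when $\lambda$ is small. The proof of Corollary 1.1 uses only small $\lambda$, so each $\mathcal S_L$ is stratified.

*Regularity and clause 2.* Let $F_{H,m}$ consist of the members of $\mathcal P_H$ with Lipschitz constant at most $m$. Suppose that a sequence in $F_{H,m}$ converges on every cell to $P\in\mathcal P$. By Arzelà–Ascoli, a subsequence of the densities converges uniformly. The limit is an $m$-Lipschitz density of $P$. Models are $\Delta$-closed, so $P\in F_{H,m}$. Thus $F_{H,m}$ is statistically closed.

It follows that every model is statistically $F_\sigma$, and Lemma 5 gives regularity. For finite $L$, every model is statistically closed, and Lemma 7.2 gives clause 2. Finally, the divergence of $1+\epsilon\psi(x_1)\psi(x_2)$ from the uniform density tends to zero with $\epsilon$. This completes clause 1.

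*Clause 3.* By Theorem 3.1, it suffices to rule out local uniformity. The argument hides dependence in rapid oscillations, as in Shah and Peters (2020) and Sutherland (2026, Section 4).

Suppose that $M$ is locally uniform and has a maximal, dense domain. Let $G$ have just the edges $X_1\leftarrow X_3\to X_2$. By denseness, some $(G,P)$ is in $\mathsf{DC}(M)$. Write its density as $p_1(x_1\mid x_3)\,p_2(x_2\mid x_3)\,h(x_3,\dots,x_K)$. With $s_m=\sin(2\pi mx_3)$, define distributions $Q_m$ and $Q$ by the densities

$$q_m=\big(p_1+\epsilon\psi(x_1)s_m\big)\big(p_2+\epsilon\psi(x_2)s_m\big)h,\qquad q=\big(p_1p_2+\tfrac12\epsilon^2\psi(x_1)\psi(x_2)\big)h.$$

For small $\epsilon$, these are positive Lipschitz densities. Also, all the $(G,Q_m)$ are states in a neighborhood of $(G,P)$ on which $M$ converges uniformly. But $Q$ violates $X_1\perp\!\!\!\perp X_2\mid X_3$.

By the Riemann–Lebesgue lemma, $\int Fq_m\to\int Fq$ for every integrable $F$. The densities are uniformly bounded, and products of integrable functions span a dense subspace of $L^1(([0,1]^K)^n)$. So for each fixed $n$ and each Borel event $E$, we have $Q_m^n(E)\to Q^n(E)$. Therefore

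$$Q^n(M=H_G)\ge\inf_mQ_m^n(M=H_G)\longrightarrow1.$$

Since $Q\in\mathcal P\setminus\mathcal P_{H_G}$, $M$ follows no selection. By Lemma 2, this contradicts maximality. □
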